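# Dynamics of On-Line Learning with Restricted Training Sets: the Error of Dynamical Replica Theory and a More Accurate Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line learning in a single-layer network with $N$ binary inputs, trained by sampling with replacement from $p=\alpha N$ random examples, for $N\to\infty$ on a fixed time interval. The learning rule is non-zero, bounded and piecewise Lipschitz, as are the Hebb and perceptron rules. The teacher and the initial student are delocalized, non-parallel and independent of the examples. Coolen and Saad closed the macroscopic laws of this process with dynamical replica theory, using three unproved hypotheses. Without these hypotheses we prove that, for large $\alpha$, every solution of their equations lies within $O(\alpha^{-2})$ of the true evolution. This order is sharp for Hebbian learning, and for perceptron learning from a unit vector orthogonal to the teacher at all learning rates but at most one. In these two cases the replica equations are not exact for any $\alpha$. We also construct closed single-time laws, with no saddle-point problem, whose error for large $\alpha$ is $O(\alpha^{-3})$ and which are exact for Hebbian learning at every $\alpha$.

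**Contents**

1. Introduction
2. From the Microscopic Process to Macroscopic Laws
3. Summary of the Results and Their Derivation
4. Discussion

Appendix A. Calculation of the Exact Green's Function

## 1 Introduction

When each example is used only once, on-line learning in a large perceptron reduces to two ordinary differential equations, for the squared length $Q$ of the student and its overlap $R$ with the teacher [1]. The reason is that the student and teacher fields $(x,y)$ are Gaussian. When $p=\alpha N$ examples are recycled, the weights become correlated with them, and the field distribution $P$ must itself be followed in time.

Coolen and Saad [2] derived evolution laws for $\{Q,R,P\}$. These contain one further object, a Green's function $\mathcal A$, which they expressed in terms of $\{Q,R,P\}$ by assuming:

- *Closure:* the observables obey closed laws, so that microscopic states with equal $\{Q,R,P\}$ may be given equal weight.
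- *Self-averaging:* these laws do not depend on the training set drawn.
- *Replica symmetry* in the resulting disorder average.

The theory agrees well with simulations [3], but comes with no error estimate. Even for on-line Hebbian learning, whose exact solution is known [4], the sequel [3] leaves open whether that solution satisfies the replica equations.

Later work obtained exact results by admitting order parameters with two time arguments. Heimel and Coolen [5] derived an effective single-pattern process from generating functionals. Limits of this type were proved for gradient flow [6] and for batches of size proportional to $N$ [7]. The closest rigorous result is that of Fan and Wang [8]. It covers single-example updates with $C^2$ rules, which excludes the Hebb and perceptron rules, and recovers the classical equations as $\alpha\to\infty$. We know of no earlier error bound for the closure of [2].

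In this paper we determine the accuracy of that closure and then improve it. We consider bounded, piecewise Lipschitz rules, delocalized initial conditions and a fixed time interval; the precise hypotheses are in section 2.1. For large $\alpha$ the replica theory gets the whole $1/\alpha$ correction right, and it can fail at order $\alpha^{-2}$. This happens for Hebbian learning, for which we answer the question of [3] in the negative at every $\alpha$. It also happens for the perceptron rule. It was suggested in [2] that accuracy might be gained by adding the Green's function to the observables. We give explicit laws of this kind, and prove that for large $\alpha$ they have a solution with error $O(\alpha^{-3})$.

Section 2 sets out the exact laws and the replica closure. Section 3 states and proves the two main theorems. Both rest on the effective process of [5], which we need for discontinuous rules. Its derivation is in the Appendix, and is used only through Proposition 1.

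## 2 From the Microscopic Process to Macroscopic Laws

### 2.1 Definitions

The questions $\xi^1,\dots,\xi^p$ are independent and uniform on $\{-1,1\}^N$, with $p/N\to\alpha$. The student $J$ and teacher $B$ produce fields $x^\mu=J\cdot\xi^\mu$ and $y^\mu=B\cdot\xi^\mu$. Each question has an independent Poisson clock $n^\mu$ of rate $N/p$. When it rings,
$$J\ \to\ J+\frac{\eta}{N}\,\xi^\mu\,G(x^\mu,y^\mu),\qquad \eta>0. \tag{1}$$
This is the on-line process of [2]. Put $Q=|J|^2$ and $R=J\cdot B$. We assume throughout:

**(H1)** $G(x,y)=G_{\iota(x,y)}(x,y)$, with finitely many bounded Lipschitz branches $G_i$. The index $\iota$ is Borel, and locally constant outside a closed null set $\Xi\subset\mathbb R^2$. The rule $G$ is not zero almost everywhere.

**(H2)** $B$ and $J(0)$ are deterministic, $|B|=1$, and initially $(Q,R)\to(Q_0,R_0)$ with $Q_0>R_0^2$. Both vectors are delocalized: their restrictions to any $o(N)$ sites have norm $o(1)$.

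The Hebb rule $G=\operatorname{sgn}y$ and the perceptron rule $G=\operatorname{sgn}(y)1_{xy<0}$ satisfy (H1).

Let $P$ be the empirical law of the pairs $(x^\mu,y^\mu)$, and $\langle f\rangle=P(f)$. We write
$$\sigma^2=Q-R^2,\quad h=x-Ry,\quad V=\langle xG\rangle,\quad W=\langle yG\rangle,\quad Z=\langle G^2\rangle,$$
$$f'=\partial_xf,\qquad f^+(x,y)=f(x+\eta G(x,y),y).$$
We denote by $\mathcal N$ the law under which $y$ and $h/\sigma$ are independent standard Gaussians. The Green's function is the bilinear form
$$\mathcal A_N(f,g)=\frac1{p^2}\sum_{\mu\ne\nu}(\xi^\mu\cdot\xi^\nu)\,f(x^\mu,y^\mu)\,g(x^\nu,y^\nu). \tag{2}$$
Put $\varpi=1+|x|+|y|$, and $\|F\|_m=\int\varpi^m\,d|F|$ for a signed measure $F$.

We fix a horizon $T$ and an arbitrary $\alpha_{\min}>0$. Constants $C,c>0$ may depend on $G,\eta,Q_0,R_0,T,\alpha_{\min}$ and the exponent $m$, but not on $\alpha\ge\alpha_{\min}$.

### 2.2 Deterministic Laws and the Exact Green's Function

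Call a triple $(R,\Gamma,\rho)$ *admissible* if $R$ is Lipschitz with $R(0)=R_0$, the $\rho_t$ form a measurable family of signed measures on $[0,t]$ with uniformly bounded variation, and $\Gamma$ is the covariance of a centred Gaussian process $\gamma$ such that, for some constants and all $s<t$,
$$c\le\operatorname{Var}\gamma(t)\le C,\qquad \operatorname{Var}[\gamma(t)-\gamma(s)]\le C(t-s),\qquad \operatorname{Var}[\gamma(t)\mid\gamma(r),\,r\le s]\ge c(t-s). \tag{3}$$

Take independently $\gamma$, a standard Gaussian $y$, and a Poisson clock $n$ of rate $1/\alpha$. With the Volterra operator $(\mathcal V\phi)(t)=\eta\int_0^t\rho_s(\phi)\,ds$, define ring by ring
$$x(t)=R(t)y+\gamma(t)+k(t),\qquad k=(1-\mathcal V)^{-1}a,\qquad a(t)=\eta\int_0^tG(x(s-),y)\,dn(s). \tag{4}$$
Note that $|k(t)|\le Cn(t)$.

Let $t_1<\dots<t_n$ be the rings before $t$, and $t_{n+1}=t$. The response of an observable $f$ can be defined without derivatives:
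$$\rho^f_t=\mathbb E\Big[f(x(t),y)\sum_{j\le n+1}\lambda_j\delta_{t_j}\Big],\qquad \lambda=[\Gamma(t_i,t_j)]^{-1}\big(\gamma(t_j)\big)_{j\le n+1}. \tag{5}$$
With $k_0=(1-\mathcal V)^{-1}1$, the self-consistency conditions are
$$\rho_t=\rho^G_t,\qquad \dot R=\eta\,\mathbb E[yG(x(t),y)],\qquad \Gamma(t,s)=\sigma_0^2k_0(t)k_0(s)+\alpha\,\mathbb E[k(t)k(s)]. \tag{6}$$

**Proposition 1.** *Equations (6) have exactly one admissible solution on $[0,T]$. Its constants are uniform in $\alpha\ge\alpha_{\min}$, and $Z\ge c$.*

*For each $t$, the observables $Q$, $R$ and $P$ of (1) converge in probability to $R^2+\Gamma(t,t)$, to $R$, and (weakly) to the law of $(x(t),y)$. The training and generalization errors converge to $E_{\rm t}=P(xy<0)$ and $E_{\rm g}=\pi^{-1}\arccos(R/\sqrt Q)$. For bounded, almost everywhere continuous $f,g$, the form (2) converges to*
$$\mathcal A(f,g)=\langle yf\rangle\langle yg\rangle+(\rho^f_t\otimes\rho^g_t)(\Gamma)+\mathbb E[g\,\rho^f_t(k)]+\mathbb E[f\,\rho^g_t(k)], \tag{7}$$
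*where $f,g$ are evaluated at $(x(t),y)$. The limits obey*
$$\dot Q=2\eta V+\eta^2Z,\qquad \dot R=\eta W, \tag{8}$$
$$\frac{d}{dt}\langle\phi\rangle=\frac1\alpha\langle\phi^+-\phi\rangle+\eta\,\mathcal A(\phi',G)+\frac12\eta^2Z\langle\phi''\rangle . \tag{9}$$

We call this limit the *true evolution*. Equations (8,9) are the unclosed laws of [2]. By approximation, (9) extends from smooth test functions to those which are only measurable in $y$, with $\phi(0,y)$, $\phi'$ and $\phi''$ bounded.

### 2.3 Properties of the Green's Function

Extend $\gamma$ linearly to $[-1,0]$ with $\gamma(-1)=0$. Write $\Gamma(I,I')$ for the covariance of its increments over two intervals. The distance between two admissible triples is
$$\mathfrak d=\sup_t|\dot R-\dot{\tilde R}|+\sup_t\|\rho_t-\tilde\rho_t\|+\sup_{I,I'}\frac{|(\Gamma-\tilde\Gamma)(I,I')|}{\sqrt{|I||I'|}} .$$
Put $t_0=-1$, $I_j=(t_{j-1},t_j]$ and $z_j=[\gamma(t_j)-\gamma(t_{j-1})]/|I_j|^{1/2}$. Let $\Sigma$ be the covariance of $\mathbf z=(z_j)_{j\le n+1}$.

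**Lemma 1.** *Condition on $y$ and on the ring times.*

*(a) We have $C^{-n-1}\le\Sigma\le C(n+1)$ and $\sum_j|\lambda_j|\le2|\Sigma^{-1}\mathbf z|\sum_j|I_j|^{-1/2}$.*

*(b) Let $F$ be a measurable function of the fields $x(t_j-)$, bounded by $(1+|x(t)|+|y|)^m$. Between two admissible triples, $\mathbb EF$ and $\mathbb E[F\Sigma^{-1}\mathbf z]$ differ by at most $C^{n+1}(1+|y|)^{m+1}\vartheta\mathfrak d$, with $\vartheta=1$. If the triples agree on $[0,t_*]$, one may take $\vartheta^2=\max_j|I_j\cap(t_*,T]|/|I_j|$.*

*Proof.* (a) By (3), the diagonal of $\Sigma$ is bounded. Its determinant is a product of conditional variances, so it is at least $c^{n+1}$. By the arithmetic-geometric mean inequality, any $n$ eigenvalues have product at most $C^{n+1}$. This bounds the spectrum. Summation by parts gives the bound on $\lambda$.

(b) The fields $x(t_j-)$ determine $a$, hence $k$, hence $\mathbf z$. This map is triangular, and has the same constant Jacobian for both triples. At equal fields, the difference of the two functions $Ry+k$ has Lipschitz constant at most $C(n+|y|)\mathfrak d$, and vanishes while the triples agree. So the two vectors $\mathbf z$ differ by at most $\epsilon=C(n+1)^2(1+|y|)\vartheta\mathfrak d$. Splitting the intervals at $t_*$ gives the same bound for the two matrices $\Sigma$.

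If $\epsilon\le C_1^{-n-1}$, with $C_1$ large, apply the mean value theorem to the Gaussian density and its gradient, and use (a). Otherwise bound each expectation separately by $C^{n+1}(1+|y|)^m$. ∎

Integrate (a) over the ring times. For $|f|\le\varpi^m$, clocks with exactly $n\ge1$ rings then contribute at most
$$(C/\alpha)^n\,t^{\,n-1/2}/n! \tag{10}$$
to the variation of $\rho^f_t$. The increment of $k$ over $I$ is that of $a$ plus $O(n(T)|I|)$. Hence (6) gives, with $Z=0$ at negative times,
$$\Gamma(I,I')=\eta^2\int_{I\cap I'}Z\,ds+O(|I||I'|). \tag{11}$$

Let $\pi^f$ be the part of $\rho^f_t$ on $[0,t)$. The atom at $t$ is $\mathbb E[f\lambda_{n+1}]$. It equals $\langle f'\rangle$ for smooth $f$, and defines $\langle f'\rangle$ otherwise. Since $\rho^f_t(\Gamma(\cdot,t))=\mathbb E[f\gamma(t)]$, we can put
$$S^\star(f)=\langle hf\rangle-\sigma^2\langle f'\rangle=\pi^f(\Gamma(\cdot,t))+\mathbb E[fk(t)], \tag{12}$$
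$$\Theta^\star(f,g)=(\pi^f\otimes\pi^g)(\Gamma)+\mathbb E[g\,\pi^f(k)]+\mathbb E[f\,\pi^g(k)]. \tag{13}$$
Separating the atoms in (7) gives
$$\mathcal A=\mathcal A_0+\Delta,\qquad \mathcal A_0(f,g)=\langle yf\rangle\langle yg\rangle+\frac{\langle hf\rangle\langle hg\rangle}{\sigma^2},\qquad \Delta=\Theta^\star-\frac{S^\star\otimes S^\star}{\sigma^2}. \tag{14}$$
Both $\pi^f$ and $k$ require at least one ring. By (10), for $|f|,|g|\le\varpi^m$,
$$\|\pi^f\|+|S^\star(f)|\le C/\alpha,\qquad |\Theta^\star(f,g)|+|\Delta(f,g)|\le C/\alpha^2. \tag{15}$$

### 2.4 The Replica Closure

In [2] one seeks $q\in[R^2/Q,1)$ and measures $M[x|y]$. Let $z$ be a standard Gaussian. Let $\langle\cdot\rangle_*$ be the normalized average over $x$ with weight $M[x|y]\exp\{xz\sqrt{qQ-R^2}/[Q(1-q)]\}$. The saddle-point equations are
$$P[X|y]=\mathbb E_z\langle\delta(X-x)\rangle_*, \tag{16}$$
$$\langle h^2\rangle+(qQ-R^2)\Big(1-\frac1\alpha\Big)=\frac{1+q-2R^2/Q}{1-q}\;\mathbb E_{y,z}\big[\langle x^2\rangle_*-\langle x\rangle_*^2\big]. \tag{17}$$
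Equation (16) defines a joint law of $(x,y,z)$. In terms of it, put
$$\Phi=\frac{\mathbb E[x-\langle x\rangle_*\mid x,y]}{Q(1-q)},\qquad D=h-\sigma^2\Phi .$$
After completing a square, the Green's function of [2] reads
$$\mathcal A_{\rm RS}(f,g)=\mathcal A_0(f,g)-\langle Df\rangle\langle Dg\rangle/\sigma^2. \tag{18}$$
The replica equations are (8,9) with $\mathcal A_{\rm RS}$ in place of $\mathcal A$. Equation (9) is then the forward equation of
$$dx=\eta\Big[Wy+\frac{\langle hG\rangle h-\langle DG\rangle D}{\sigma^2}\Big]dt+\eta\sqrt Z\,dw+\eta G\,dn, \tag{19}$$
where $w$ is a Brownian motion. By a *replica solution* we mean a solution of (8) with $Q>R^2$, for which $P$ is the law of a weak solution of (19), started from $\mathcal N_0$, with bounded second moments. Any measurable choice of saddle point is allowed.

## 3 Summary of the Results and Their Derivation

### 3.1 Summary of the Results

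#### Closed Laws for an Enlarged Set of Observables

We add to $\{Q,R,P\}$ a linear form $S$ and a symmetric bilinear form $\Theta$, both initially zero. Define
$$U=\frac{V-RW-S(G)}{\sigma^2},\qquad \Lambda=\frac12\eta^2Z+\eta S(G),\qquad L=\eta(Wy+Uh)\partial_x+\Lambda\partial_x^2, \tag{20}$$
and two Gaussian averages,
$$j(f)=\frac\eta\alpha\,\mathcal N(Gf^+),\qquad \beta(f)=\frac1\alpha\,\mathcal N\Big(\frac{h}{\sigma^2}f^+-(f')^+\Big). \tag{21}$$
The new laws are (8) together with
$$\frac d{dt}\langle\phi\rangle=\frac1\alpha\langle\phi^+-\phi\rangle+\langle L\phi\rangle+\eta\,\Theta(\phi',G), \tag{22}$$
$$\frac d{dt}S(f)=S(Lf)+\eta U\,S(f)+j(f)+\sigma^2\beta(f), \tag{23}$$
$$\frac d{dt}\Theta(f,g)=\Theta(Lf,g)+\Theta(f,Lg)+\beta(f)S(g)+S(f)\beta(g). \tag{24}$$
They are autonomous and involve a single time. We read them in the integrated form (26,29) below, with $P_0=\mathcal N_0$, and allow $P$ to be a signed measure.

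#### Accuracy of the Two Closures

The error of an evolution $\{\tilde Q,\tilde R,\tilde P\}$ relative to the true one is
$$\mathrm{err}=\sup_{t\le T}\big(|\tilde Q-Q|+|\tilde R-R|+\|\tilde P-P\|_1\big).$$
Upper bounds on $\mathrm{err}$ carry over to $E_{\rm t}$ and $E_{\rm g}$.

**Theorem 1.** *Assume (H1,H2) and fix $T$. There are $\alpha_0$ and $C$ such that for $\alpha\ge\alpha_0$ the laws (8,22–24) have a solution on $[0,T]$ with*
$$\mathrm{err}\le C\alpha^{-3}.$$
*It is the only solution whose coefficients $(W,U,\Lambda)$ stay in a fixed neighbourhood of their $\alpha=\infty$ values. If $G$ depends on $y$ only, the true evolution solves these laws for every $\alpha>0$.*

**Theorem 2.** *Assume (H1,H2) and fix $T$. There are $\alpha_0,C,c>0$ such that the following hold.*

1. *For $\alpha\ge\alpha_0$, equations (16,17) have a solution at every point of the true evolution. Every such solution satisfies $|\mathcal A(f,g)-\mathcal A_{\rm RS}(f,g)|\le C\alpha^{-2}$ for $|f|,|g|\le1$.*
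2. *For $\alpha\ge\alpha_0$, every replica solution on $[0,T]$ has $\mathrm{err}\le C\alpha^{-2}$.*
3. *Take the Hebb rule, or the perceptron rule with $Q_0=1$, $R_0=0$ and*
$$\eta-2\eta\operatorname{erfc}(\eta/\sqrt2)\ne(2\pi)^{-1/2}.$$
*Then the true evolution violates the replica equations for every $\alpha>0$. For $\alpha\ge\alpha_0$, every replica solution on $[0,T]$ has $\mathrm{err}\ge c\alpha^{-2}$.*

The condition in part 3 excludes one learning rate, $\eta\approx1.025$.

### 3.2 Stability and the Link with Complete Training Sets

Call coefficients $\theta=(W,U,\Lambda)$ *regular* if they are measurable, with $|\theta|\le C$ and $\Lambda\ge c$. They determine $R$, $\sigma$ and $\mathcal N$ through $\dot R=\eta W$ and $d\sigma^2/dt=2\eta U\sigma^2+2\Lambda$.

The propagator $\Pi_{r,t}$ of $L$ multiplies $h$ by $K(t,r)=\exp(\eta\int_r^tU)$ and adds Gaussian noise of variance $2\int_r^tK(t,s)^2\Lambda(s)\,ds$. It carries $\mathcal N_r$ to $\mathcal N_t$. Differentiating its Gaussian kernel gives, for $|f|\le\varpi^m$ and $i=0,1$,
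$$|\partial_x^i\Pi_{r,t}f|\le\frac{C\varpi^m}{(t-r)^{i/2}},\qquad |\partial_x^i(\Pi_{r,t}-\tilde\Pi_{r,t})f|\le\frac{C\varpi^{m+1}}{(t-r)^{i/2}}\,\sup_{s\le t}|\theta-\tilde\theta|. \tag{25}$$

All the evolutions we compare have the following form, for some bounded function $\varsigma(t)$ and signed measures $F_t$:
$$P_t(f)=\mathcal N_t(f)+\int_0^t\Big[\frac1\alpha P_r\big((\Pi_{r,t}f)^+-\Pi_{r,t}f\big)+\eta F_r(\partial_x\Pi_{r,t}f)\Big]dr, \tag{26}$$
$$W=\langle yG\rangle,\qquad U=(\langle hG\rangle-\varsigma)/\sigma^2,\qquad \Lambda=\tfrac12\eta^2\langle G^2\rangle+\eta\varsigma. \tag{27}$$
These equations imply (8). The new laws have $\varsigma=S(G)$ and $F=\Theta(\cdot,G)$. A replica solution has $\varsigma=0$ and $F=-\sigma^{-2}\langle DG\rangle DP$. By (9,12,14) and Duhamel's formula, the true evolution has this form for *any* small $\varsigma$, with
$$F=\Theta^\star(\cdot,G)+\sigma^{-2}\,[\varsigma-S^\star(G)]\,S^\star. \tag{28}$$

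**Lemma 2.** *Take two solutions of (26,27) with regular coefficients and the same $\varsigma$. Suppose that the first has $\|P\|_2\le C$ and $\|F\|_2\le C/\alpha$, and that $\|\tilde P\|_1$ is bounded. For large $\alpha$,*
$$\sup_t\big(|\theta-\tilde\theta|+\|P-\tilde P\|_1\big)\le C\sup_t\|F-\tilde F\|_1 .$$

*Proof.* Let $d_\theta(t)$, $d_P(t)$ and $d_F(t)$ be the suprema of the three differences over $[0,t]$. The differences in $R$, $\sigma$ and $\mathcal N$ are at most $C\int_0^td_\theta$. Subtract the two versions of (26), and let $\Pi-\tilde\Pi$ act on the measures of the first solution. By (25) and (27),
$$d_P\le C\int_0^td_\theta+\frac C\alpha(d_P+d_\theta)+Cd_F,\qquad d_\theta\le Cd_P+C\int_0^td_\theta .$$
Absorb the terms carrying $1/\alpha$ and apply Gronwall's inequality. ∎

For complete training sets one has (8) with $P=\mathcal N$. The right-hand sides are smooth in $(R,\sigma)$, and $d\sigma^2/dt\ge-2\eta\sigma\sqrt Z+\eta^2Z\ge-\sigma^2$. So this solution exists on $[0,T]$ and has regular coefficients $\theta^\infty$.

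Now take a solution of (26,27) with regular coefficients, $\varsigma=0$, $\|P\|_1\le C$ and $\|F\|_1\le C/\alpha$. By (25), $\|P-\mathcal N\|_1\le C/\alpha$. Hence $(Q,R)$ satisfies the $\alpha=\infty$ equations up to $O(1/\alpha)$, and Gronwall's inequality gives $|\theta-\theta^\infty|\le C/\alpha$. By (15), this applies to the true evolution.

### 3.3 Existence and Accuracy of the New Laws

We prove Theorem 1. Given regular coefficients, (23,24) integrate to
$$S_t(f)=\int_0^tK(t,r)\,(j_r+\sigma_r^2\beta_r)(\Pi_{r,t}f)\,dr,\qquad \Theta_t(f,g)=\int_0^t\beta_r(\Pi_{r,t}f)\,S_r(\Pi_{r,t}g)\,dr+(f\leftrightarrow g). \tag{29}$$
By (25), on functions bounded by $\varpi^m$ these forms are $O(\alpha^{-1})$ and $O(\alpha^{-2})$ respectively. So are their Lipschitz constants with respect to $\sup|\theta-\tilde\theta|$.

*Existence.* Given $\theta$ near $\theta^\infty$, compute $S$ and $\Theta$ from (29), solve the linear Volterra equation (26), and define new coefficients by (27). By the estimates in Lemma 2, two outputs differ at time $t$ by at most $C\int_0^td_\theta+Cd_\theta(t)/\alpha$. For large $\alpha$ the map therefore contracts by a factor $\frac12$ in the norm $\sup_te^{-C't}|\theta(t)|$, with $C'$ large and fixed. It moves $\theta^\infty$ by $O(1/\alpha)$. Hence it has a unique fixed point near $\theta^\infty$, and this satisfies $\theta=\theta^\infty+O(1/\alpha)$.

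Write $S^\infty$ and $\Theta^\infty$ for (29) evaluated at $\theta^\infty$. Then
$$S=S^\infty+O(\alpha^{-2}),\qquad \Theta=\Theta^\infty+O(\alpha^{-3}). \tag{30}$$

*The true forms also satisfy (30).* In this step $K,\Pi,j,\beta$ are evaluated at $\theta^\infty$. We compare the true triple with the Markovian one given by $R^\infty$, $\rho_t=U^\infty(t)\delta_t$ and
$$\Gamma^\infty(t,s)=\sigma_0^2K(t,0)K(s,0)+\eta^2\int_0^{s\wedge t}K(t,r)K(s,r)Z^\infty(r)\,dr .$$
Their distance $\mathfrak d$ is $O(1/\alpha)$. For $\dot R$ this was shown in section 3.2. For $\rho$ it follows from (12,15). Consequently $(1-\mathcal V)^{-1}1_{[r,T]}$ differs from $K(\cdot,r)1_{[r,T]}$ by a function with Lipschitz constant $O(1/\alpha)$. In the formula (6) for $\Gamma$, the initial term and the clocks with one ring therefore reproduce $\Gamma^\infty$ to the required accuracy. Clocks with more rings contribute $O(\alpha^{-1})(|I\cap I'|+|I||I'|)$ to $\Gamma(I,I')$.

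By Lemma 1(b) and (10), we may thus compute $\pi^f$ and $\mathbb E[g\,k(r)]$ with the Markovian triple and one ring, at a cost $O(\alpha^{-2})$. After a ring at time $r$, the field evolves from $x+\eta G$ under $\Pi_{r,t}$. Write $\gamma(t)=K(t,r)\gamma(r)+\epsilon z$, with $z$ standard Gaussian. Then $\lambda_1=\gamma(r)/\sigma_r^2-K(t,r)z/\epsilon$, and integration by parts in $z$ gives
$$\pi^f(dr)=\beta_r(\Pi_{r,t}f)\,dr+O(\alpha^{-2}).$$
In the same approximation,
$$\mathbb E[g\,k(r)]=\int_0^rK(r,s)\,j_s(\Pi_{s,t}g)\,ds+O(\alpha^{-2}).$$
Since $\Gamma^\infty(s,r)=K(r,s)\sigma_s^2$ for $s\le r$, it follows that
$$\int_0^r\pi^g(ds)\,\Gamma(s,r)+\mathbb E[g\,k(r)]=S^\infty_r(\Pi_{r,t}g)+O(\alpha^{-2}).$$
At $r=t$ the left side is $S^\star(g)$. Next split the double integral in (13) according to which time is later. The last identity then gives $\Theta^\star=\Theta^\infty+O(\alpha^{-3})$.

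*Accuracy.* In (28) choose $\varsigma=S(G)$, taken from the solution of the new laws. Then $\varsigma-S^\star(G)=O(\alpha^{-2})$, while $S^\star=O(\alpha^{-1})$. So the two measures $F$ differ by $O(\alpha^{-3})$, and Lemma 2 gives $\mathrm{err}\le C\alpha^{-3}$.

*Hebbian-type rules.* If $G=G(y)$, the field $x(t)$ does not involve earlier values of $\gamma$. Hence $\pi^f=0$, $\rho=0$, $\Theta^\star=0$ and $S^\star(G)=\langle hG\rangle=\eta tZ/\alpha$. In the new laws, $\beta=0$ by Gaussian integration by parts. With $U=0$, (29) gives $\Theta=0$ and $S(G)=\eta tZ/\alpha$. This agrees with (20) and with (28), for every $\alpha$. ∎

### 3.4 Bounds on the Replica Saddle Point

Put $u=h/\sigma$ and $\bar h(y)=\langle h\mid y\rangle$, and
$$\tilde q=\frac{qQ-R^2}{\sigma^2},\qquad b=\frac{\sqrt{\tilde q}}{1-\tilde q},\qquad r(y,z)=\langle u\rangle_*-\sqrt{\tilde q}\,z .$$
In this subsection $\|\cdot\|$ is the $L^2$ norm. Let $\mathcal W^2$ be the average over $y$ of the squared quadratic Wasserstein distance between the conditional law of $u$ and $N(0,1)$.

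**Lemma 3.** *Suppose that (16) holds and $\|u\|<\infty$. Then:*

*(a) $D=\sigma\,\mathbb E[r\mid x,y]$, and (17) is equivalent to $\alpha\|r\|^2=\tilde q$;*

*(b) $\|r\|\le3\mathcal W$;*

*(c) $|\langle Df\rangle-\langle\bar hf\rangle|\le\sigma\|r\|\,(2b\|u\|)^{1/2}$ for $|f|\le1$.*

Equation (16) is an entropic optimal transport problem. The proof of (b) adapts the symmetrized entropy argument of that subject [9,10].

*Proof.* The case $\tilde q=0$ is immediate, so let $\tilde q>0$. Given $y$, the pair $(u,z)$ has density $e^{buz-\psi(z)-\tilde\psi(u)}$ relative to the product of its marginals. Here $\psi$ is convex with $\psi'=b\langle u\rangle_*$, so $\psi$ is Gaussian integrable.

(a) Let $v$ be the mean conditional variance of $u$ given $(y,z)$. Integration by parts in $z$ gives $\mathbb E[z\mid u,y]=b\,\mathbb E[u-\langle u\rangle_*\mid u,y]$ and $\mathbb E[uz]=bv$. The first identity yields the formula for $D$. The second yields
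$$\|r\|^2=\|u\|^2+\tilde q-\frac{1+\tilde q}{1-\tilde q}\,v, \tag{31}$$
which turns (17) into $\alpha\|r\|^2=\tilde q$.

(b) Given $y$, couple $u$ optimally to a standard Gaussian $u_0$, independently of $z$ given $u$. Let $\mathcal K$ be the mean relative entropy of the law of $z$ given $(u,y)$ with respect to $N(\sqrt{\tilde q}\,u_0,1-\tilde q)$. The log-ratio of these two densities is $b(u-u_0)z$, plus a function of $(y,z)$, plus a normalization.

Bound $\mathcal K$ by the symmetrized entropy. Both laws average to $N(0,1)$, so the function of $(y,z)$ cancels. This gives
$$\mathcal K\le b\,\mathcal W\,\big\|\mathbb E[z\mid u,y]-\sqrt{\tilde q}\,u_0\big\|\le b\,\mathcal W\sqrt{2(1-\tilde q)\mathcal K}.$$
The second step uses that relative entropy with respect to a Gaussian is at least the squared difference of the means divided by twice the variance. Hence $2(1-\tilde q)\mathcal K\le4\tilde q\,\mathcal W^2$.

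By convexity, $\mathcal K$ also bounds the mean entropy of $(u_0,z)$, given $y$, relative to a standard Gaussian pair with correlation $\sqrt{\tilde q}$. Conditioning now on $z$, the same inequality gives $\|\mathbb E[u_0\mid y,z]-\sqrt{\tilde q}\,z\|\le2\mathcal W$. Finally add $\|u-u_0\|=\mathcal W$.

(c) Jensen's inequality gives $\tilde\psi\ge-\mathbb E_z\psi$. So the mutual information of $u$ and $z$, given $y$, is at most $b\,\mathbb E[uz]\le b\|u\|$. The difference to be bounded is $\sigma\,\mathbb E\big[r\,(\mathbb E[f\mid y,z]-\mathbb E[f\mid y])\big]$. Apply the Cauchy–Schwarz and Pinsker inequalities. ∎

A change in a fraction $\epsilon$ of the fields could give $\mathcal W$ of order $\sqrt\epsilon$. Because the rings are independent of the Gaussian part, the effect is smaller.

**Lemma 4.** *Let $u_0$ be standard Gaussian, and let $n$ be an independent Poisson variable of mean $\epsilon\le C$. If $|u-u_0|\le Cn$, the law of $u$ is within Wasserstein distance $C'\epsilon$ of $N(0,1)$.*

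*Proof.* Resetting $u=u_0$ on $\{n\ge2\}$ costs $O(\epsilon)$ in $L^2$. The quantile function of $u$ then lies between those of $u_0\pm C1_{n=1}$. Each of these two laws has $\chi^2$-divergence at most $\epsilon^2(e^{C^2}-1)$ from $N(0,1)$. Relative entropy is bounded by this divergence. By Talagrand's inequality [11], the squared distance to $N(0,1)$ is at most twice the relative entropy. ∎

*Proof of Theorem 2, part 1.* For the true evolution, (4) and Lemma 4 give
$$\mathcal W\le Ct/\alpha. \tag{32}$$
So $\|D\|\le C/\alpha$ at every saddle point, and the bound follows from (15,18).

For existence, fix $\tilde q\in(0,1)$. Maximize $b\,\mathbb E[uz]$ minus the conditional mutual information, over couplings with the prescribed marginals given $y$. For marginals of finite variance, the maximizer is unique and has the product form used above [12], so it solves (16). The maximum is convex in $b$, and is differentiable because the maximizer is unique. Its derivative $\mathbb E[uz]$ is therefore continuous, and so is (31).

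For large $\alpha$ we have $9\alpha\mathcal W^2<1$, so $\alpha\|r\|^2-\tilde q$ is negative near $\tilde q=1$. Since $\|r\|\ge\|\bar h\|/\sigma$, it is positive near $\tilde q=0$ unless $\bar h=0$. In that case $\tilde q=0$ is itself a solution.

*Proof of part 2.* Work up to the first time at which $(R,\sigma)$ leaves a small fixed neighbourhood of the $\alpha=\infty$ trajectory. By (8,19),
$$du=-\frac{\eta^2Z}{2\sigma^2}\,u\,dt+\frac{\eta\sqrt Z}{\sigma}\,dw+\frac\eta\sigma G\,dn-\frac{\eta\langle DG\rangle}{\sigma^3}D\,dt .$$
The first two terms produce a standard Gaussian, independent of $y$ and $n$. The third contributes at most $Cn(t)$. The last contributes $O(1/\alpha)$ in $L^2$, because Lemma 3(a) gives $\|D\|^2\le\sigma^2/\alpha$.

Lemma 4 now gives $\mathcal W\le C/\alpha$. Lemma 3(b) then improves the bound on $D$ to $\|D\|\le C/\alpha$, so $\|F\|_1\le C/\alpha^2$.

By (H1), $G^2$ has a non-zero, non-negative Lipschitz minorant. Since $\mathcal W$ is small, $Z\ge c$ and the coefficients are regular. By section 3.2, $(R,\sigma)$ stays within $O(1/\alpha)$ of the $\alpha=\infty$ trajectory, so it never leaves the neighbourhood. Lemma 2, with $\varsigma=0$, completes the proof. ∎

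### 3.5 Hebbian and Perceptron Learning

For part 3 we find a bounded $f$ and a number $A\ne0$ such that, along the true evolution,
$$\alpha^2(\mathcal A-\mathcal A_{\rm RS})(f,G)=At^2+o(t^2)\qquad(t\to0), \tag{33}$$
uniformly in $\alpha\ge\alpha_{\min}$ and in the choice of saddle point.

Let $\bar G(y)=\mathcal N_0(G\mid y)$. At small times, clocks with one ring dominate. For the functions $g$ used below, this gives
$$\mathbb E[g\,k(t)]=\frac{\eta t}\alpha\,[\mathcal N_0(Gg^+)+o(1)],\qquad \langle\bar hg\rangle=\frac{\eta t}\alpha\,[\mathcal N_0(\bar Gg)+o(1)].$$
By (32) and Lemma 3, $\tilde q=O(t^2)$ and $\langle Dg\rangle=\langle\bar hg\rangle+o(t/\alpha)$. Therefore
$$\alpha^2(\mathcal A_{\rm RS}-\mathcal A_0)(f,G)=-\eta^2t^2\,\mathcal N_0(\bar Gf)\,\mathcal N_0(\bar G^2)/\sigma_0^2+o(t^2). \tag{34}$$

*Hebb rule.* Take $f=\tanh x$. All the $\pi^g$ vanish, so (12,14,34) give
$$A=-\eta^2\sigma_0^{-2}\,\mathcal N_0\big(\operatorname{sgn}(y)\,[\tanh(x+\eta\operatorname{sgn}y)-\tanh x]\big)<0 .$$

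*Perceptron rule.* Take $f=\operatorname{sgn}y$, so that $\pi^f=0$. We have
$$\mathcal N_0(Gf)=\tfrac12,\qquad \mathcal N_0(\bar G^2)=\tfrac14,\qquad \mathcal N_0(GG^+)=\tfrac12\operatorname{erfc}(\eta/\sqrt2).$$
It remains to find $\pi^G$. By (10), two or more rings contribute $O(t^{3/2}/\alpha^2)$.

Suppose there is one ring, at time $r$, and take $y>0$ by symmetry. Write $\gamma(t)=K\gamma(r)+\epsilon z$. By (3,11), $\epsilon^2\asymp t-r$ and $K=1+O(\epsilon^2)$. With $x_1=x(r-)$,
$$x(t)=x_1+\eta1_{x_1<0}+\epsilon z+O\big(\epsilon^2(1+|x_1|+|y|)\big),\qquad \lambda_1=\gamma(r)/\sigma_r^2-Kz/\epsilon .$$
Let $\varphi$ be the standard Gaussian density. In $\mathbb E[1_{x(t)<0}\lambda_1]$, the first term of $\lambda_1$ contributes $-\varphi(\eta)+o(1)$. The second contributes $K$ times the density of $x(t)$ at zero.

The limiting density of $x_1+\eta1_{x_1<0}$ jumps at zero from $\varphi(\eta)$ to $\varphi(\eta)+\varphi(0)$. Smoothing by $\epsilon z$ selects the mean of these two values. The two contributions thus add up to $\frac12\varphi(0)+o(1)$, uniformly in $r$. Hence
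$$\pi^G(dr)=\frac{\varphi(0)}{2\alpha}\,dr+o(t/\alpha)$$
in variation. Equations (12–14) now give
$$\alpha^2\Delta(f,G)=\frac{\varphi(0)}2\,\frac{\eta t^2}4-\frac{\eta t}2\Big[\frac{\varphi(0)\,t}2+\frac{\eta t}2\operatorname{erfc}\frac\eta{\sqrt2}\Big]+o(t^2).$$
Subtracting (34), we find
$$A=\frac\eta8\Big[\eta-2\eta\operatorname{erfc}\frac\eta{\sqrt2}-\frac1{\sqrt{2\pi}}\Big].$$

*Proof of Theorem 2, part 3.* Use (9) with $\phi'=f$. If the true evolution obeyed the replica equations, the integral of (33) over every interval $[0,t]$ would vanish. This is impossible, and $\alpha_{\min}$ was arbitrary.

Now take a replica solution and let $\alpha\to\infty$. Both evolutions have $\tilde q=O(1/\alpha)$. By Lemma 3(c) and part 2, their values of $\sigma^{-2}\langle Df\rangle\langle DG\rangle$ differ by $o(\alpha^{-2})$. Subtract their equations (9) and integrate up to a small fixed $t$. All other terms differ by at most $C\,\mathrm{err}$. So (33) gives
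$$C\,\mathrm{err}\ge\alpha^{-2}\big(|A|t^3/4-o(1)\big).\qquad ∎$$

## 4 Discussion

Under (H1,H2) and on a fixed time interval, the replica theory of on-line learning is correct through first order in $1/\alpha$, and in general no further. Equations (14) and (18) show why. The replica correction to $\mathcal A_0$ has rank one, and to leading order it sees only the conditional mean $\bar h$. The true correction depends on the shape of $P$, through $S^\star$, and on the response to earlier presentations, through $\Theta^\star$. The laws (22–24) carry these two quantities and gain one order.

For Hebbian learning $S(G)=V-RW$, so the true evolution does obey a closed law for $\{Q,R,P\}$. That law is not the replica one. Closure along the actual trajectories therefore does not suffice to make the replica-symmetric calculation exact.

Several questions remain. Our constants depend on $T$, so the bounds do not cover times that grow with $\alpha$. We have not treated batch learning, or unbounded rules such as untruncated AdaTron. We have not proved that the time-dependent replica equations have solutions; Theorem 2 applies to any that exist, and its statements about the true evolution need none. Finally, we have not shown that the order $\alpha^{-3}$ is sharp.

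## Appendix A. Calculation of the Exact Green's Function

We prove Proposition 1. We replace the process by finitely many matrix products, as in [6,8], and analyse these by Gaussian conditioning [13,14]. With a discontinuous rule, the replacement makes a few wrong decisions. We supply the correct ones in a short list and take a union bound over all lists. Binary inputs are handled by a Lindeberg comparison of path densities, an idea taken from [15].

### A.1 A Priori Estimates

On $\mathbb R^p$ use $\langle e,e'\rangle=p^{-1}\sum_\mu e^\mu e'^\mu$, with norm $\|\cdot\|$. Let $X$ have rows $\xi^\mu$, and let $X^\dagger=X^{\top}/p$ be its adjoint. At finite $N$, $\alpha$ means $p/N$. Then
$$J(t)=J(0)+\alpha X^\dagger a(t),\qquad a^\mu(t)=\eta\int_0^tG(x^\mu(s-),y^\mu)\,dn^\mu(s),$$
$$\mathcal A_N(f,g)=X^\dagger f\cdot X^\dagger g-\langle fg\rangle/\alpha .$$

With probability tending to one, $\|X\|\le C$ and $\max_{\mu\ne\nu}|\xi^\mu\cdot\xi^\nu|=o(N)$. Moreover, the matrix with zero diagonal and entries $(\xi^\mu\cdot\xi^\nu/N)^2-1/N$ has norm $o(1)$. Indeed, in the expected trace of its fourth power, distinct indices contribute $O(N^{-2})$ and the others $O(N^{-1})$. Expectations over the clocks are taken for such $X$.

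By Taylor expansion, the generator applied to $\langle\phi\rangle$ is then the right side of (9), with $\mathcal A_N$ for $\mathcal A$, up to $o(1)$. This holds uniformly in $J$ if $\phi$ has three bounded $x$-derivatives.

*The sampling noise does not die out.* Write $J(t)-J(s)=\eta\int_s^tX^\dagger G\,dr+w$, where $w$ is a martingale increment. The Itô isometry and Burkholder's inequality give
$$|w|^2=\eta^2\int_s^tZ\,dr+o(1),\qquad w\cdot v=o(1),\qquad \mathbb E\sum_iw_i^4=O(1/N).$$
The first two hold in probability, for any bounded $v$ known at time $s$. By the third, $w$ is negligible on any random set $H$ of $o(N)$ sites.

Since $|X^\dagger G|\le C\sqrt Z$, the drift is at most $|w|/2+o(1)$ when $t-s\le\tau_0$, a small constant. Taking a scalar product with $w$ gives the first of the bounds
$$|(J(t)-v)_{H^c}|\ge\tfrac12|w|-o(1),\qquad |J(t)-J(s)|\le\tfrac32|w|+o(1). \tag{35}$$
Let $d(t)$ be the distance of $J(t)_{H^c}$ from the line through $B_{H^c}$. Then (35) gives $d(s)\le4d(t)+o(1)$. By (H2) and iteration, $d(t)\ge c$ on $[0,T]$.

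Take $H=\{i:|J_i(t)|+|B_i|>N^{-1/4}\}$. For a fresh question, the sites outside $H$ give an asymptotically Gaussian, non-degenerate contribution to $(x,y)$. The sites in $H$ give an independent contribution of bounded variance. By (H1), the mean of $G^2$ is at least $c$. A fraction $e^{-t/\alpha}$ of the questions is still fresh at time $t$. So $Z(t)\ge c$ with probability tending to one. These constants are uniform in $\alpha\ge\alpha_{\min}$.

*Few updates occur near a discontinuity.* Let $\Xi_\varepsilon$ be the $\varepsilon$-neighbourhood of $\Xi$. Then
$$\lim_{\varepsilon\to0}\ \limsup_N\ \mathbb E\int_0^TP_t(\Xi_\varepsilon)\,dt=0. \tag{36}$$
To see this, restrict to a large box, using second moments. Take a smooth, compactly supported $\chi$, with $0\le\chi\le1_{\Xi_{2\varepsilon}}$, which equals one on $\Xi_\varepsilon$ within the box. Apply the generator formula with $\phi''=\chi$ and $|\phi'|\le\bar\chi(y)=\int\chi\,dx$. This bounds $\mathbb E\int Z\langle\chi\rangle\,dt$ by $C\|\bar\chi(y)\|+o(1)$. The teacher fields are asymptotically Gaussian and $\Xi$ is closed and null, so this bound vanishes with $\varepsilon$.

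### A.2 Reduction to Finitely Many Matrix Products

In sections A.2–A.5, new constants may depend on $\alpha$. Fix a bounded Lipschitz $f$ and a small tolerance $\zeta$. We shall choose parameters $\kappa,\varepsilon,\delta,\delta',L,\nu$, in this order.

Cut $[0,T]$ into $m$ blocks of length $\delta$, with $m$ a power of two. Let $\lfloor s\rfloor$ be the start of the block containing $s$. Define the *block process* $(\bar a,\bar J,\bar x)$ as follows. It uses only the first ring of each question in each block. At such a ring it applies the branch $G_i$ used by the true process, but evaluates it at $(\bar x^\mu(\lfloor s\rfloor),y^\mu)$.

The difference $a^\mu-\bar a^\mu$ is an integral against $dn^\mu$. Its integrand is predictable. It is bounded by $C|x^\mu(s-)-\bar x^\mu(\lfloor s\rfloor)|$ before the first ring of a block, and by $C$ afterwards. Since $\mathbb E\|x(s)-x(\lfloor s\rfloor)\|^2\le C\delta$, the Doob and Gronwall inequalities give
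$$\mathbb E\sup_t\|a-\bar a\|^2+\mathbb E\,\frac1p\sum_{\text{rings }(\mu,s)}\Big(|x^\mu(s-)-x^\mu(\lfloor s\rfloor)|^2+|x^\mu(s-)-\bar x^\mu(\lfloor s\rfloor)|^2\Big)\le C\delta. \tag{37}$$

*Mark* a ring if the true fields lie in $\Xi_{2\varepsilon}$, or if $|x^\mu(s-)-\bar x^\mu(\lfloor s\rfloor)|>\varepsilon$. At unmarked rings the block process applies the Lipschitz rule $G^\varepsilon=G\min\{1,\operatorname{dist}(\cdot,\Xi)/\varepsilon\}$. By (36,37), we can choose $\varepsilon$ and $\delta$ so that, with probability at least $1-\zeta$, at most $\kappa N$ rings are marked and the random quantities in (37) are below $\zeta$.

A *plan* consists of:

- a list of at most $\kappa N$ of the first $2TN$ rings, with a branch for each;
- a set $H$ of at most $CmN/L^2$ sites;
- vectors $w_0,\dots,w_{m+1}$ from a minimal $\delta'$-net of the ball of radius $C$ in $\mathbb R^H$.

Let $Y$ consist of the columns of $X$ outside $H$. Let $[\,\cdot\,]$ restrict a vector to $H^c$ and clip its entries to $[-L/\sqrt N,L/\sqrt N]$. A plan defines the following iteration, for $0\le l\le m$:
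$$\begin{aligned}
v_*&=[B], &\quad \tilde y&=Yv_*+\nu\omega_*,\\
v_l&=\Big[J(0)+\alpha\sum_{j<l}d_j\Big], &\quad \tilde x_l&=Xw_l+Yv_l+\nu\omega_l,\\
e_l&=\eta G^\varepsilon(\tilde x_l,\tilde y)1_l+\nu s_l, &\quad d_l&=Y^\dagger e_l+\nu N^{-1/2}\omega'_l .
\end{aligned}\tag{38}$$
Here $1_l$ indicates a ring in block $l$. If the first such ring is listed, its listed branch replaces $G^\varepsilon$. The last step uses $e_m=f(\tilde x_m,\tilde y)+\nu s_m$. The $s_l$ are vectors of independent random signs. The noises $\omega,\omega'$ have independent entries with density proportional to $1/\cosh$. We call $v,e$ the *queries* and $\tilde y,\tilde x,d$ the *answers*.

The *correct plan* lists the marked rings with their true branches. Its set $H$ consists of the sites at which $B$, one of the $\bar J(l\delta)$, or $X^\dagger f(\bar x(T),y)$ exceeds $L/\sqrt N$ in modulus. Its vectors $w_0,\dots,w_m$ approximate the $\bar J(l\delta)_H$, and $w_{m+1}$ approximates the last of these vectors on $H$.

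For this plan, clipping only moves $v_l$ towards $\bar J(l\delta)_{H^c}$. By induction on $l$, with high probability (38) reproduces the block process with error at most $C(\varepsilon,\delta)(\delta'+|B_H|+\nu)$. Using (H2), choose $\delta',L,\nu$ so that this error is below $\zeta$, and so that $|H|\le\zeta^2N$ and $L^2m\sqrt\nu\le\zeta^4$.

### A.3 Averaging over the Training Set

*Replacement by Gaussian inputs.* Fix a plan, and condition on the clocks, the signs and the columns in $H$. The joint density of the answers is the average over $Y$ of a product $F$ of noise densities. In this product the queries are fixed functions of the answers.

Each entry of $Y$ enters finitely many factors, with coefficients $O(N^{-1/2})$, and $\log\cosh$ has bounded derivatives. So the $i$-th derivative of $F$ in that entry is $O(N^{-i/2})F$, for $i\le3$. Replacing the entry by a standard Gaussian therefore multiplies the average by $1+O(N^{-3/2})$. Replacing all entries costs a factor $e^{O(\sqrt N)}$.

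Given the answers of the binary run, draw a Gaussian matrix $Y'$, its noises, and the vectors $g_l,u_l$ below from their conditional law in the Gaussian run. Any event for these variables then has at most $e^{O(\sqrt N)}$ times its probability in the Gaussian run.

*Gaussian conditioning.* Orthonormalize the queries in order, with $*$ preceding $0$, to obtain $\hat v_l$ and $\hat e_l$. Complete the basis arbitrarily at degenerate steps. Given the previous products, $Y'$ is still standard Gaussian between the orthogonal complements of the previous queries. Hence
$$Y'\hat v_l=g_l+\sum_{j<l}\big(u_j\cdot\hat v_l-\langle\hat e_j,g_l\rangle\big)\hat e_j,\qquad Y'^\dagger\hat e_l=u_l+\sum_{j\le l}\big(\langle\hat e_l,g_j\rangle-u_l\cdot\hat v_j\big)\hat v_j, \tag{39}$$
where each $g_l\sim N(0,I)$ and each $u_l\sim N(0,I/p)$ is independent of everything before it. Define linear maps by $\mathsf g\hat v_l=g_l$ and $\mathsf u\hat e_l=u_l$, extended by zero on the orthogonal complements.

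For large $N$, the following statements fail with probability at most $e^{-c\zeta^2N}$, where $c$ does not depend on the other parameters.

1. The overlaps $\langle\hat e_j,g_l\rangle$ for $j<l$, and $u_l\cdot\hat v_j$ for $j\le l$, have sum of squares at most $\zeta^2$.
2. We have $\|\mathsf g\|\le2$, and $\|\alpha\mathsf u^\dagger\mathsf u-1\|\le\zeta$ on the span of the $\hat e_l$. The restriction of $\mathsf u$ to any $\zeta^3N$ sites has norm at most $\zeta$.
3. The entries of each noise vector have mean modulus at most $C$.
4. Each $e_l$ has distance at least $\nu/2$ from the span of its predecessors.
5. Call $(1_l^\mu,(Xw_l)^\mu,g^\mu_l,\omega_l^\mu,s_l^\mu)_l$ the *row* of question $\mu$. For all functions bounded by one, with a prescribed Lipschitz constant, the average over the rows is within $\zeta$ of its expectation.

In 1 there are finitely many independent $N(0,1/p)$ variables. Statements 2–4 follow from Chernoff bounds and nets in fixed dimension. For 2 one also takes a union over the sets of sites, and for 4 one uses the fresh signs. In 5 the rows are independent and identically distributed, with bounded second moments. The largest deviation thus has mean $o(1)$, and the bounded differences inequality applies.

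Choose $\kappa$ small, and later $L$ large, so that there are at most $e^{c\zeta^2N/2}$ plans. With probability tending to one, statements 1–5 then hold for all plans, including the correct one. By statement 1 and (39), on the spans of the queries,
$$Y'=\mathsf g+\mathsf u^\dagger+O(\zeta),\qquad Y'^\dagger=\mathsf u+\mathsf g^\dagger+O(\zeta),\qquad \mathsf u^\dagger v_*,\ \mathsf u^\dagger v_0=O(\zeta). \tag{40}$$

Equation (39) also shows that $Y'v_l-\mathsf gv_l$ is exactly a linear combination of $e_0,\dots,e_{l-1}$. By statement 4, its coefficients are bounded independently of $N$. So for a question without listed rings, all quantities in (38) are Lipschitz functions of its own row.

Define the *ideal pattern* by applying these same functions to a fresh, independent row. Prescribe the Lipschitz constant in statement 5 last. The empirical law of the patterns is then within $O(\zeta+\kappa)$ of the ideal law, in the bounded Lipschitz metric. The ideal pattern has two properties:

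- Its clock, its Gaussian variables, its noises and its fields $b_l=Xw_l$ are independent, with $\mathbb Eb_l=0$ and $\mathbb Eb_l^2=|w_l|^2$.
- Its update at a ring depends on the Gaussian variables and on $b$ only through $\mathsf gv_*$ and the sums $b_l+\mathsf gv_l$ at that ring and earlier ones.

### A.4 Identification of the Limit

Take any events whose probabilities stay above a positive constant along a subsequence. Choose tolerances $\zeta_i\to0$ with a sufficiently small sum. Within these events we can select, for each $N$, a realization such that the estimates of A.1 hold at dyadic times, and such that each construction $i$ succeeds for all large $N$. Then let $i=i(N)\to\infty$ slowly.

We show that a further subsequence converges to a solution of (6). Together with uniqueness, this proves convergence in probability.

The paths $a$ and $J$ are asymptotically equicontinuous, because $|a^\mu(t)-a^\mu(s)|\le C|n^\mu(t)-n^\mu(s)|$. Put $J^\perp=J-RB$. We may assume uniform convergence of $R(t)$, of $|J(t)_H|$ to some $\ell(t)$, and of the Gram kernel of $J^\perp_{H^c}$ to some $\Gamma$. By (35) and $Z\ge c$, the kernel $\Gamma$ satisfies (3), uniformly in $\alpha\ge\alpha_{\min}$.

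We may also assume convergence of the joint empirical law of the clock, of $y$, of the fields just before each ring, and of $x(t)$ and $\gamma(t)=\mathsf gJ^\perp(t)$ at dyadic times. Write $\mathbb E$ for the limiting law. By comparison with the ideal pattern, $y$, $\gamma$ and the clock are distributed as in section 2.2. By (36), the jumps of $a$ are $\eta G(x(t_j-),y)$. Below, each product pairs a factor bounded in $L^2$ with one bounded by $C(1+n(T))$, so its average converges too.

*The sites in $H$ are negligible.* Let $b(t)=XJ(t)_H$. Since $J(0)_H\to0$, we have $\ell(t)^2=\alpha\lim\langle b(t),a(t)\rangle$. Evaluate this on the ideal pattern. If $b$ were removed from the updates, the result would be zero.

Removing $b$ shifts the Gaussian fields at the rings. By Lemma 1(a), this changes their law in variation by at most $C^n\sum_j|b(t_j)-b(t_{j-1})|\,|I_j|^{-1/2}$ in the limit, where $b(t_0)=0$. Apply Cauchy–Schwarz and integrate over the ring times. This gives
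$$\ell(t)^2\le C\,\ell(t)\int_0^t\ell(s)\,ds,$$
so $\ell=0$. Apply the same argument to $\langle Xw_{m+1},f\rangle$, with $T$ as an extra sampling time. It shows that $(X^\dagger f)_H\to0$, where $f=f(x(T),y)$.

*The response.* Let $v$ be any bounded sequence of vectors. On the ideal pattern, multiply $\mathsf gv$ by the update at the $i$-th ring. In the expectation we may replace $\mathsf gv$ by its Gaussian regression on the variables that the update depends on. Asymptotically, this regression is
$$(v\cdot B)\,y+\sum_{j\le i}\lambda^{(i)}_j\,v\cdot J^\perp(t_j),$$
where $\lambda^{(i)}$ is formed from $t_1,\dots,t_i$ as in (5). Since $v$ is arbitrary,
$$\alpha\,\mathsf g^\dagger a(t)=\alpha\,\mathbb E[ya(t)]\,B+(\mathcal VJ^\perp)(t)+o(1),\qquad \mathsf g^\dagger f=\mathbb E[yf]\,B+\rho^f_T(J^\perp)+o(1), \tag{41}$$
where
$$(\mathcal V\phi)(t)=\alpha\eta\,\mathbb E\sum_{t_i\le t}G(x(t_i-),y)\sum_{j\le i}\lambda^{(i)}_j\phi(t_j). \tag{42}$$
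Since $G$ is bounded, Lemma 1(a) shows that $(\mathcal V\phi)(t)=\eta\int_0^t\rho_s(\phi)\,ds$, for measures $\rho_s$ on $[0,s]$ of bounded variation.

*Return to the binary matrix.* Let $e$ be $\sum_{j<l}e_j$ or $e_m$. The binary and Gaussian runs have the same answers. So $(Y-Y')^\dagger e$ is $\nu N^{-1/2}$ times a sum of $O(m)$ noise vectors. By statement 3, its entries are at most $\sqrt{\nu/N}$ outside a set of $Cm\sqrt\nu\,N$ sites.

On these exceptional sites $\mathsf ue$ is negligible, by statement 2. So are $Y^\dagger e$ and $\mathsf g^\dagger e$: by the choice of $H$ and by (41), both are within $o(1)$ of vectors with entries $O(L/\sqrt N)$. With (40) we obtain, in Euclidean norm,
$$X^\dagger e=\mathsf ue+\mathsf g^\dagger e+o(1)\qquad\text{for }e=a(t)\text{ and }e=f. \tag{43}$$
By equicontinuity, (41,43) hold uniformly in $t$.

*The effective process.* We have $R(t)-R_0=\alpha\,\mathbb E[ya(t)]$. So (41,43) give $J^\perp=J^\perp(0)+\alpha\mathsf ua+\mathcal VJ^\perp+o(1)$. With $k=(1-\mathcal V)^{-1}a$, this becomes
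$$J^\perp(t)=k_0(t)J^\perp(0)+\alpha\,\mathsf uk(t)+o(1).$$
Statement 2 and (40) now give $\mathsf u^\dagger J(t)=k(t)+o(1)$, and the formula for $\Gamma$ in (6).

The first relation in (40), with statement 3, gives $x=Ry+\gamma+k$ at dyadic times in the limiting law. By (37), it also holds just before each ring. This is (4). Averaging (42) and $\mathbb E[ya(t)]$ over the Poisson clock gives the other two equations in (6).

*The Green's function.* By (41,43),
$$X^\dagger f=\mathbb E[yf]\,B+\rho^f_T(J^\perp)+\mathsf uf+o(1).$$
Square this, using $|\mathsf uf|^2\to\langle f^2\rangle/\alpha$ and $\mathsf u^\dagger J^\perp=k+o(1)$. The result is (7) for $g=f$ at time $T$, which was arbitrary. Polarization gives general Lipschitz $f,g$.

The limit $P$ has a density, and $|\mathcal A_N(f,g)|\le C\|f\|\|g\|$. So (7) extends to bounded, almost everywhere continuous functions, and $E_{\rm t}$ converges. Since $\ell=0$, we have $\max_i|J_i|\to0$, and the central limit theorem gives $E_{\rm g}$. Applying the generator to $Q$, $R$ and $\langle\phi\rangle$, and passing to the limit, gives (8,9).

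### A.5 Uniqueness

Suppose that two admissible solutions agree on $[0,t_*]$, as they do for $t_*=0$. Let $\mathfrak d$ be their distance on $[0,t_*+\tau]$.

In Lemma 1(b) we have $\vartheta\le\tau^{1/4}$, unless there is a ring in $(t_*-\sqrt\tau,t_*+\tau)$. That event has probability $O(\sqrt\tau)$. The variable $C^{n+1}\sum_j|I_j|^{-1/2}$ is bounded in $L^{3/2}$, uniformly in $t$. By Hölder's inequality, the differences in $\dot R$, $Z$ and $\rho$ are therefore at most $o(1)\,\mathfrak d$ as $\tau\to0$.

For $\Gamma$ use (11). The term containing $Z$ has just been bounded. The remainder consists of the $k_0$ term, pairs of distinct rings, and terms containing the Lipschitz function $k-a$. By Lemma 1(b), each differs between the solutions by at most $C\mathfrak d\,|I||I'|$. After splitting at $t_*$, we may assume that one interval lies in $(t_*,t_*+\tau]$. Then $|I||I'|\le C\sqrt\tau\sqrt{|I||I'|}$.

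Hence $\mathfrak d\le\mathfrak d/2$ for a small $\tau$ that does not depend on $t_*$. Repeating this step gives uniqueness on $[0,T]$, which completes the proof of Proposition 1. ∎
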